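# The detection boundary for two-sample testing of arbitrarily dependent random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two networks observed on the same vertices are seldom independent, and their dependence is seldom known. We determine which differences between two random dot product graphs can be detected when nothing is assumed about their joint law. For the hypothesis of equal latent positions, a distribution of vertex displacements can be hidden from every valid test exactly when it is dominated, in convex order, by twice the Gaussian error of an efficient embedding. A single test detects everything else. In particular, the critical Procrustes distance is exactly twice the efficient estimation error. We also find the undetectable alternatives and the critical distance for equality up to scaling and up to a diagonal transformation. The results hold whenever the average degree diverges. The lower bound produces null and alternative laws at vanishing total variation distance by means of the Frankl–Rödl theorem on forbidden intersections.

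*Keywords:* random dot product graph, two-sample hypothesis testing, arbitrary dependence, convex order

## 1 Introduction

Comparing two networks on a common vertex set is a basic task in neuroscience and in the study of social systems. The networks may be repeated scans of one brain, two kinds of synapse in one animal, or consecutive snapshots of an email graph. In each case one expects dependence, and a single pair of graphs says little about its form.

Tang, Athreya, Sussman, Lyzinski and Priebe (2014) formulated this comparison as a semiparametric test for random dot product graphs. Their statistic is a Procrustes distance between spectral embeddings, and it is consistent once the distance between the latent positions $X$ and $Y$ diverges. A distinctive feature of their results is that neither level nor consistency requires independent graphs. They show that each embedding lies at a nearly deterministic distance $C(X)$ from its target, and they remark that a separation exceeding $C(X)+C(Y)$ is enough. This leaves open which alternatives can be detected at all.

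We answer that question. Describe a local alternative by the empirical distribution of the pairs $(x_i,\delta_i)$, where $x_i$ is the normalized position of vertex $i$ and $\delta_i=\sqrt n\,(Y_i-X_i)$. Let $g(x)$ be the Fisher information for a vertex at $x$. The undetectable distributions are precisely those for which

$$
\operatorname{law}(\delta\mid x)\ \le_{\rm cx}\ N\big(0,\,4g(x)^{-1}\big),
$$

where $\le_{\rm cx}$ means that every convex function has a smaller or equal mean. Inside this set, no test can guarantee more power than its level. Outside it, one test is consistent under every form of dependence.

The main difficulty is the lower bound. The parameter has dimension of order $n$, and our Gaussian approximation to the likelihood holds only up to a factor $e^{o(n)}$. Yet we must build joint laws for two graphs that have exactly the prescribed marginals and that no statistic can separate. We first solve the corresponding problem for a single vertex, exactly and with finitely many possible positions. We then lift that solution to graphs by a combinatorial argument that tolerates errors of size $e^{o(n)}$.

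Our contributions are as follows. Theorem 3.1 characterizes the detectable alternatives for all three hypotheses of Tang et al. Corollary 3.2 gives the critical Procrustes distance with its constant. Theorem 3.3 gives the convex order criterion.

### 1.1 Related Work

The optimality results that we know for this problem assume independent graphs. Ghoshdastidar et al. (2020) find minimax rates for inhomogeneous random graphs. Jin et al. (2024) find the phase transition over a class of low-rank models that permits weak eigenvalues. Brahma et al. (2026) obtain the minimax rate $n^{-3/2}\rho^{-1}$ for the squared distance between leading eigenspaces, where $\rho$ is the edge density. On our scale this corresponds to a Procrustes distance of $n^{-1/4}$. Our results show that such vanishing separations are unattainable without some assumption on the joint law. Validity under arbitrary dependence is a familiar requirement in the merging of $p$-values (Vovk et al., 2022), where the marginal laws are known. Here they contain a growing number of unknown parameters.

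Our embedding is a trimmed version of the one-step estimator of Xie and Xu (2023). The step from convex domination to sums of Gaussian vectors is due to Hua, Song and Tudose (2026), building on Song (2026). They used it to solve Talagrand's convexity problem, and we repeat their short argument in the form we need. The combinatorial tool is due to Frankl and Rödl (1987).

## 2 Setting

### 2.1 Random Dot Product Graphs

Fix $d\ge1$ and $\kappa\in(0,1/2)$. Let $\rho=\rho_n\in(0,1]$ satisfy

$$
\rho_n\to\rho_\infty\in[0,1],\qquad \Delta:=n\rho_n\to\infty .
$$

Let $\mathcal F$ be the set of probability laws $F$ on $\mathbb R^d$ such that

$$
\kappa\le x^\top x'\le1-\kappa\quad\text{for }x,x'\in\operatorname{supp}F,\qquad \int xx^\top dF\succeq\kappa I .
$$

We call $F$ *interior* if these inequalities are strict. Every $F\in\mathcal F$ becomes interior when $\kappa$ is decreased.

**Definition 1.** Let $\mathcal X_n$ be the set of matrices $X=\sqrt\rho\,[x_1|\cdots|x_n]^\top$ for which the empirical law of the $x_i$ lies in $\mathcal F$. We write $A\sim\mathrm{RDPG}(X)$ if $A$ is symmetric with zero diagonal and the $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}=\rho\,x_i^\top x_j$.

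Thus edge probabilities are of a common order. Eigenvalues may be repeated, and the degree may diverge arbitrarily slowly. We treat $d$, $\kappa$ and $(\rho_n)$ as known.

### 2.2 Hypothesis Testing

We observe $A\sim\mathrm{RDPG}(X)$ and $B\sim\mathrm{RDPG}(Y)$, with $X,Y\in\mathcal X_n$. Their joint law is an unknown member of the set $\mathcal C(X,Y)$ of all laws with these marginals. The null hypothesis is that, for some orthogonal $W$:

- **(a)** (Equality) $X=YW$.
- **(b)** (Scaling) $X=cYW$ for some $c>0$.
- **(c)** (Diagonal transformation, $d\ge2$) $X=DYW$ for some positive diagonal $D$.

The size and the guaranteed power of a test $\phi$ are

$$
\alpha_n(\phi)=\sup_{(X,Y)\text{ null}}\ \sup_{Q\in\mathcal C(X,Y)}\mathbb E_Q\phi,\qquad
\beta(\phi;X,Y)=\inf_{Q\in\mathcal C(X,Y)}\mathbb E_Q\phi .
$$

To treat the three cases together, put $r_F^2=\int|x|^2dF$, and let $\psi_F(x)$ be $x$, $x/r_F$ and $x/|x|$, respectively, with $0/0=0$. Let $F$ and $G$ be the empirical laws of the $x_i$ and the $y_i$. Rotate $Y$ to minimize $\sum_i|\psi_G(y_i)-\psi_F(x_i)|^2$, breaking ties arbitrarily, and set

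$$
z_i=(x_i,y_i),\qquad \delta_i=\sqrt\Delta\,\{\psi_G(y_i)-\psi_F(x_i)\},\qquad \operatorname{dist}(X,Y)^2=\frac1n\sum_i|\delta_i|^2 .
$$

The null holds exactly when $\operatorname{dist}(X,Y)=0$. In case (a), $\operatorname{dist}(X,Y)=\min_W\|X-YW\|_F$.

The *profile* $\nu(X,Y)$ is the empirical law of the $(z_i,\delta_i)$. We compare profiles in the Wasserstein distance $W_2$.

The relevant information and covariance matrices are

$$
g_F(x)=\int\frac{x'x'^\top}{x^\top x'(1-\rho_\infty x^\top x')}\,dF(x'),\qquad
\Sigma_F(x)=L_F(x)\,g_F(x)^{-1}L_F(x),
$$

where $L_F(x)$ is the symmetric Jacobian of $\psi_F$ at $x$.

A *base* is a law $\mu$ of $z=(x,y)$ with marginals $F,G\in\mathcal F$ such that $\psi_F(x)=\psi_G(y)$ almost surely. It is interior if $F$ and $G$ are. For a base, write $\Sigma_1(z)=\Sigma_F(x)$ and $\Sigma_2(z)=\Sigma_G(y)$. These matrices have the same range, which is $\mathbb R^d$ in cases (a) and (b), and $x^\perp$ in case (c).

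**Definition 2.** A law $\nu$ of $(z,\delta)$ is *masked* if the law of $z$ is a base and there are random vectors $\xi_1,\xi_2,\eta_1,\eta_2$, defined jointly with $(z,\delta)$, such that

$$
\xi_k\mid(z,\delta)\sim N(0,\Sigma_k(z)),\qquad \eta_k\mid z\sim N(0,\Sigma_k(z))\qquad(k=1,2),
$$

$$
\delta+\xi_2-\xi_1=\eta_2-\eta_1. \tag{2.1}
$$

The left side of (2.1) models the difference between the two embeddings of a vertex under the alternative. The right side models the same difference under the null.

Let $\mathcal M$ be the set of masked laws. Let $\mathcal K$ be the set of laws of $(z,\eta_2-\eta_1)$, over all bases and all couplings with $\eta_k\mid z\sim N(0,\Sigma_k(z))$.

Both sets are compact in $W_2$. Indeed, the bases form a weakly compact set, $\Sigma_F(x)$ is bounded and jointly continuous, and conditional normality passes to limits through characteristic functions.

### 2.3 An efficient embedding and related results

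Obtain $A'$ from $A$ by deleting all edges at vertices of degree above $2\Delta$. Let $\tilde X=US^{1/2}$, where $S$ holds the positive parts of the $d$ largest eigenvalues of $A'$ and $U$ holds their eigenvectors. Let $\tilde x_i$ be the projection of $\tilde X_i/\sqrt\rho$ onto the unit ball.

Fix a smooth $\chi:\mathbb R\to[\kappa/2,1-\kappa/2]$ that is the identity on $[\kappa,1-\kappa]$. Put $w(x,x')=[\chi(x^\top x')\{1-\rho\chi(x^\top x')\}]^{-1}$ and

$$
\hat g_i=\frac1n\sum_jw(\tilde x_i,\tilde x_j)\,\tilde x_j\tilde x_j^\top,\qquad
\hat x_i=\hat g_i^{-1}\frac1\Delta\sum_jA'_{ij}\,w(\tilde x_i,\tilde x_j)\,\tilde x_j ,
$$

using a pseudoinverse if necessary. Set $\hat X=\sqrt\rho\,[\hat x_1|\cdots|\hat x_n]^\top$, and define $\hat Y$ from $B$ in the same way.

For an array $a=(a_i)$, write $\|a\|_q=(n^{-1}\sum_i|a_i|^q)^{1/q}$. Finally, let

$$
C_*(F)^2=\int\operatorname{tr}g_F(x)^{-1}dF(x),\qquad \hat C(A)^2=\frac1n\sum_i\operatorname{tr}\hat g_i^{-1}.
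$$

**Proposition 2.1.** *Let $X\in\mathcal X_n$ have empirical law $F_n$. Put $g_i=n^{-1}\sum_jw(x_i,x_j)x_jx_j^\top$ and*

$$
\zeta_i=g_i^{-1}\Delta^{-1/2}\sum_{j\ne i}(A_{ij}-P_{ij})\,w(x_i,x_j)\,x_j .
$$

*There is a random orthogonal $O$ such that $\|\sqrt\Delta(O\hat x-x)-\zeta\|_2=o_P(1)$. Moreover, $\|\zeta\|_2$ and $\hat C(A)$ both equal $C_*(F_n)+o_P(1)$.*

## 3 Main results

Our statistic measures how far the estimated profile is from anything the null can produce:

$$
T_n=W_2\big(\nu(\hat X,\hat Y),\,\mathcal K\big).
$$

**Theorem 3.1.** *Consider any one of the hypotheses (a), (b), (c).*

*(i) There is a deterministic $\tau_n\to0$ such that $\phi_n^*=1\{T_n>\tau_n\}$ satisfies $\alpha_n(\phi_n^*)\to0$ and, for every $\varepsilon>0$,*

$$
\inf\big\{\beta(\phi_n^*;X,Y):\ X,Y\in\mathcal X_n,\ W_2(\nu(X,Y),\mathcal M)\ge\varepsilon\big\}\to1 .
$$

*(ii) Let $\nu\in\mathcal M$ have an interior base. There are nonempty finite sets $\mathcal H_n\subset\mathcal X_n^2$, whose members share a profile $\nu_n\to\nu$, and numbers $\varepsilon_n\to0$, such that every test $\phi$ satisfies*

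$$
\min_{(X,Y)\in\mathcal H_n}\beta(\phi;X,Y)\le\alpha_n(\phi)+\varepsilon_n .
$$

Consequently, fix $\alpha<1$ and a limiting profile with an interior base. An asymptotically level-$\alpha$ test that is consistent along all sequences with this profile exists if and only if the profile is not masked.

To express this as a separation, define

$$
r(\Sigma_1,\Sigma_2)=\max\left\{4\operatorname{tr}K:\ \begin{pmatrix}\Sigma_1&K\\K^\top&\Sigma_2\end{pmatrix}\succeq0,\ \ K+K^\top\succeq0\right\}
$$

and $R(\mu)^2=\int r(\Sigma_1(z),\Sigma_2(z))\,d\mu(z)$. If the two matrices commute, a common eigenbasis shows that

$$
r(\Sigma_1,\Sigma_2)=4\operatorname{tr}\{(\Sigma_1\Sigma_2)^{1/2}\}. \tag{3.1}
$$

**Corollary 3.2.** *Let $\mu$ be an interior base, and consider sequences $(X_n,Y_n)$ for which the empirical law of the $z_i$ tends to $\mu$.*

*(i) If $\liminf\operatorname{dist}(X_n,Y_n)>R(\mu)$, then $\beta(\phi_n^*;X_n,Y_n)\to1$.*

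*(ii) For every $0<t\le R(\mu)$ and all tests $\phi_n$, there is such a sequence with $\operatorname{dist}(X_n,Y_n)\to t$ and $\beta(\phi_n;X_n,Y_n)\le\alpha_n(\phi_n)+o(1)$.*

### 3.1 Equality case

Under (a) we have $\Sigma_1=\Sigma_2=g_F^{-1}$, and the four Gaussian vectors can be eliminated.

**Theorem 3.3.** *Suppose the base satisfies $\Sigma_1=\Sigma_2=\Sigma$. Then $\nu$ is masked if and only if, for almost every $z$,*

$$
\operatorname{law}(\delta\mid z)\le_{\rm cx}N(0,4\Sigma(z)).
$$

*For hypothesis (a), the critical Procrustes distance is $R=2C_*(F)$.*

**Remark.** A simpler test comes arbitrarily close to this distance: reject when

$$
\min_W\|\hat X-\hat YW\|_F>\hat C(A)+\hat C(B)+\varepsilon. \tag{3.2}
$$

Its size tends to zero by Proposition 2.1. For bounded separations, equation (A.3) and Lemma A.1(i) give $\operatorname{dist}(\hat X,\hat Y)\ge\operatorname{dist}(X,Y)-o_P(1)$ under every coupling. So it is consistent beyond $2C_*(F)+\varepsilon$. The test $\phi_n^*$ also detects many alternatives inside this radius.

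### 3.2 Scaling case

Under (b), a base satisfies $y=cx$ for a constant $c$, and the two graphs can have different precision.

**Corollary 3.4.** *Suppose $\rho_\infty=0$ and $c_n=\|Y_n\|_F/\|X_n\|_F\to c$. In the sense of Corollary 3.2, the critical value of $\min_W\|X_n-Y_nW/c_n\|_F$ is $2C_*(F)/\sqrt c$.*

The two estimation errors on this scale are $C_*(F)$ and $C_*(F)/c$. The boundary is twice their geometric mean, which can be much smaller than their sum.

## 4 Examples

All the examples concern hypothesis (a).

**Stochastic blockmodels.** The constant $C(X)$ of Tang et al. is the error of unweighted least squares, and $C_*$ is the error of optimally weighted least squares. So $C_*\le C$ asymptotically. When $F$ has $d$ atoms the weights have no effect. Thus $C(X)+C(Y)$ is the exact boundary at a full-rank blockmodel.

For two equal blocks with edge probabilities $0.5$ within and $0.2$ between, the boundary is $2\sqrt{41/21}\approx2.79$. A change in the block probabilities alone has $\mathbb E(\delta\mid x)\ne0$, so it is detected at every positive distance.

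**A fraction of moved vertices.** Take an Erdős–Rényi base with edge probability $p$, and put $\sigma=\sqrt{1-p}$. Then $R=2\sigma$. Let $\delta=\pm a$ with probability $\epsilon/2$ each, and $\delta=0$ otherwise. This profile is masked exactly when

$$
a\le2\sigma\,\mathbb E\big(|Z|\ \big|\ |Z|\ge q\big),\qquad Z\sim N(0,1),\quad\mathbb P(|Z|\ge q)=\epsilon .
$$

For necessity, a martingale coupling gives $\epsilon a=2\sigma\,\mathbb E(Z\operatorname{sign}\delta)$. For sufficiency, condition $2\sigma Z$ on the three intervals cut out by $\pm q$, and shrink. As $\epsilon\to0$, the critical Procrustes distance $a\sqrt\epsilon$ for this family is asymptotic to $2\sigma\sqrt{2\epsilon\log(1/\epsilon)}$.

**A few moved vertices.** Tang et al. observe that their test can miss changes in a bounded number of rows. Suppose $X_n$ and $Y_n$ differ in $o(n)$ rows and $\|X_n-Y_n\|_F\to t\in(0,\infty)$. The alignment is negligible by Lemma A.2(ii), and the $|\delta_i|^2$ are not uniformly integrable along any subsequence. The profiles therefore stay away from the compact set $\mathcal M$, and $\phi_n^*$ is consistent however small $t$ is.

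## 5 Diagonal transformation case

Under (c), every vertex has its own nuisance parameter and only the directions $x_i/|x_i|$ are compared. Theorem 3.1 and Corollary 3.2 apply in every dimension. At a base with $y=x$, Theorem 3.3 applies as well. In dimension two, which covers positive definite degree-corrected models with two blocks, the boundary is explicit for unequal degree corrections too.

**Corollary 5.1.** *Let $d=2$, and let $e=e(x)$ be a unit vector orthogonal to $x$. For hypothesis (c),*

$$
R(\mu)^2=4\int\frac{\{e^\top g_F(x)^{-1}e\}^{1/2}\,\{e^\top g_G(y)^{-1}e\}^{1/2}}{|x|\,|y|}\,d\mu(x,y).
$$

## 6 Discussion

With independent high-dimensional samples, one can often detect differences much smaller than the estimation error. Arbitrary dependence removes that advantage in the worst case, and Theorem 3.1 identifies the alternatives for which it survives.

The results have limits. The lower bound is minimax among sequences with a given profile, and it uses dependent graphs under both hypotheses. One could instead require validity under all couplings but evaluate power only for independent graphs. The test (3.2), with $\varepsilon$ small, then succeeds at any fixed distance beyond $\sqrt2\,C_*(F)$. We have not proved that this value is optimal. We also do not treat bounded degree or severe degree heterogeneity, and we give no finite-sample choice of $\tau_n$.

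The coupling construction uses little about dot products. Lemmas A.3–A.5 do not mention graphs. The lifting needs only invariance under relabelling and the likelihood expansion of Lemma A.6. We therefore expect the convex order criterion to hold for other smooth latent position models.

## A Additional lemmas and proofs

### Established results

**(E1)** (Le et al., 2017, Theorem 2.1.) Uniformly over $\mathcal X_n$, the spectral norm of $A'-\mathbb EA$ is $O_P(\sqrt\Delta)$.

The *pattern* of two words $\mathbf u,\mathbf v$ of equal length is the matrix of counts $\#\{i:u_i=u,\ v_i=v\}$.

**(E2)** (Frankl and Rödl, 1987, Theorem 1.15.) Given two finite alphabets and $\gamma>0$, there is $\lambda_0>0$ such that the following holds for large $N$. Let $M$ be an integer matrix with total $N$ and all entries at least $\gamma N$. Suppose $\mathcal A$ contains a fraction at least $e^{-\lambda_0N}$ of the words whose letter counts are the row sums of $M$. Suppose $\mathcal B$ does the same for the column sums. Then some pair in $\mathcal A\times\mathcal B$ has pattern $M$.

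**(E3)** (Strassen, 1965.) Let $\pi_1,\pi_2$ be laws on finite sets, and let $\Omega$ be a set of pairs. If $\pi_1(\mathcal A)+\pi_2(\mathcal B)\le1+\varepsilon$ whenever $\mathcal A\times\mathcal B$ misses $\Omega$, then some coupling gives $\Omega$ probability at least $1-\varepsilon$. Also, $U\le_{\rm cx}V$ implies that some coupling has $\mathbb E(V\mid U)=U$.

**(E4)** (Caffarelli, 2000.) A law with a log-concave density relative to $N(0,I)$ is the image of $N(0,I)$ under a 1-Lipschitz map.

### Additional lemmas

The first two lemmas concern the embedding. Write $E=A-\mathbb EA$.

**Lemma A.1.** *For deterministic vectors $b_{ij}$, put $t_i=\Delta^{-1/2}\sum_jE_{ij}b_{ij}$.*

*(i) $\mathbb E|n^{-1}\sum_it_i|^2\le2n^{-3}\sum_{i,j}|b_{ij}|^2$.*

*(ii) If the $b_{ij}$ are bounded, then $\mathbb E|t_i|^4\le C$. For uniformly bounded and uniformly Lipschitz functions $f_i$,*

$$
\frac1n\sum_i\Big\{f_i(t_i)-\int f_i\,dN(0,\operatorname{Cov}t_i)\Big\}=o_P(1).
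$$

*Proof.* The moment bounds follow by expansion, using $P_{ij}\le\rho$. The mean of the displayed average tends to zero by Lindeberg's theorem, uniformly in $i$. Resampling one edge changes the average by $O(n^{-1}\Delta^{-1/2})$, and does so with probability at most $2\rho$. By the Efron–Stein inequality, its variance is $O(1/n)$. ∎

**Lemma A.2.** *(i) Let $X\in\mathcal X_n$, and let $x_i'=x_i+e_i/\sqrt\Delta$ have empirical law $F'$. Suppose the $|e_i|^2$ are uniformly integrable under the uniform law of $i$, and $n^{-1}\sum_ix_i^\top e_i\to0$. Then*

$$
\big\|\sqrt\Delta\{\psi_{F'}(x')-\psi_F(x)\}-L_F(x)e\big\|_2\to0 .
$$

*(ii) Suppose $\|a\|_2=O(1)$, $n^{-1}\sum_ia_ia_i^\top\succeq cI$ for a fixed $c>0$, and $\|a'-a\|_2=O(\Delta^{-1/2})$. Suppose the antisymmetric part of $n^{-1}\sum_ia_i'a_i^\top$ is $o(\Delta^{-1/2})$. Then every orthogonal minimizer of $\|Wa'-a\|_2$ is $I+o(\Delta^{-1/2})$.*

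*Proof.* (i) Case (a) is trivial. In case (b), $r_{F'}=r_F+o(\Delta^{-1/2})$. In case (c), the $i$th remainder is at most $C|e_i|\min(1,|e_i|/\sqrt\Delta)$.

(ii) Put $H=W-I$ and $Q=n^{-1}\sum_ia_i'(a_i-a_i')^\top$. Optimality gives $\|Ha'\|_2^2\le2\operatorname{tr}(HQ)$. Split $H$ and $Q$ into symmetric and antisymmetric parts, and use $H+H^\top=-H^\top H$. This gives

$$
\|H\|_F^2\le O(\Delta^{-1/2})\|H\|_F^2+o(\Delta^{-1/2})\|H\|_F. \qquad∎
$$

The next two lemmas solve the problem for one vertex. Fix a Euclidean space $\mathcal T$ and positive definite $\Sigma_1,\Sigma_2$ on it. Let $\varphi_k$ be the density of $N(0,\Sigma_k)$.

A *plan* is a finitely supported nonnegative measure $m$ on triples $(p,v)=(p_1,p_2,v)\in\mathcal T^3$. Here $p$ gives the two labels of a vertex under the alternative, and $v$ is its common label under the null. The plan is *$k$-admissible* if there are densities $f_k(p,v;s)\ge0$, with integrals $m(p,v)$, such that

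$$
\sum_vf_k(p,v;s)=m(p,\cdot)\,\varphi_k(s-p_k),\qquad \sum_pf_k(p,v;s)=m(\cdot,v)\,\varphi_k(s-v). \tag{A.1}
$$

A dot denotes summation. A plan is *admissible* if it is $k$-admissible for both $k$. These properties are preserved by nonnegative combinations and by translation. Under an admissible plan, $p_1$, $p_2$ and $v$ have the same marginal, because Gaussian translates are linearly independent.

For fixed $k$, view $(p,v)$ as an arrow from $p_k$ to $v$. A point mass on a loop $(p,p_k)$ is $k$-admissible. Call a finite family of densities *balanced* if, for each $s$, inflow equals outflow at every label. We use the following *completion rule*. If a balanced family satisfies

$$
\sum_vf(p,v;s)\le q(p)\,\varphi_k(s-p_k)
$$

for finitely supported weights $q$, then adding the slack to the loops gives a $k$-admissible plan with $m(p,\cdot)=q(p)$. Indeed, the first identity in (A.1) holds by construction, and balance gives the second.

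**Lemma A.3.** *(i) For every finite $\Gamma\subset\mathcal T$ and ball $\mathbb B$, there is an admissible plan $m^\Gamma$ on $\Gamma^3$ all of whose densities are at least $1_{\mathbb B}/\operatorname{vol}\mathbb B$.*

*(ii) Let $m_0,r_1,r_2$ be plans such that $m_0+r_k$ is $k$-admissible for $k=1,2$. Then there is an admissible plan*

$$
m_0+\sum_t\{r_1(t)+r_2(t)\}\,m_t .
$$

*Here $m_t$ is a plan using only the three points of $t$, with mass at most $c(\operatorname{diam}t)$. The nondecreasing finite function $c$ depends only on $\Sigma_1,\Sigma_2$.*

*Proof.* (i) Let $N=|\Gamma|$. Choose a ball $\mathbb B'\supset\mathbb B$ to which each $\varphi_k(\cdot-u)$, $u\in\Gamma$, gives mass at least $1-1/(2N)$. Let $h_{k,u}$ be this density conditioned on $\mathbb B'$.

For $p_1\ne p_2$ and $v\ne p_k$, give $(p,v)$ the density $h_{k,p_k}$. For $u\ne v$, give $(v,v,u)$ the density $(N-1)h_{k,u}$. The total flow from $u$ to $v$ is $(N-1)(h_{k,u}+h_{k,v})$, so the family is balanced.

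Since $(N-1)h_{k,u}\le(N-\frac12)\varphi_k(\cdot-u)$, we may complete with $q(p)=N$ for $p_1\ne p_2$, and with a large common constant for $p_1=p_2$. The resulting masses do not depend on $k$. All densities are bounded below on $\mathbb B$, so a multiple of this plan works. If $N\le3$ and $\mathbb B$ is a unit ball about a point of $\Gamma$, its mass is bounded in terms of $\operatorname{diam}\Gamma$.

(ii) Write $e_t$ for the point mass at $t=(a,b,c)$, and take $\Gamma=\{a,b,c\}$. The signed measure

$$
y=e_{(a,b,c)}-e_{(a,b,a)}+e_{(c,a,a)}-e_{(c,a,c)}
$$

has zero $p$-marginal and zero $v$-marginal. Adding $y\,1_{\mathbb B}/\operatorname{vol}\mathbb B$ to the densities shows that $m^\Gamma+y$ is admissible.

The two negative atoms of $y$ are loops for $k=1$, and $(c,a,a)$ is a loop for $k=2$. Hence $G_t=m^\Gamma+e_{(c,a,a)}$ is 2-admissible, while $G_t+e_t$ is 1-admissible. Symmetrically, there is a 1-admissible $G_t'$ for which $G_t'+e_t$ is 2-admissible. Therefore

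$$
m_0+\sum_tr_2(t)(G_t+e_t)+\sum_tr_1(t)(G_t'+e_t)
$$

is $k$-admissible for both $k$. ∎

**Lemma A.4.** *Let $0<\sigma<1$. Suppose (2.1) holds with $\xi_k,\eta_k\sim N(0,\sigma^2\Sigma_k)$, and each $\xi_k$ is independent of $\delta$. For every $\varepsilon>0$ there are a finite set $\Lambda$ and an admissible probability plan on $\Lambda^3$ with these properties:*

- *all its densities are bounded away from zero on a common ball;*
- *its labels have mean zero;*
- *$W_2(\operatorname{law}(p_2-p_1),\operatorname{law}\delta)<\varepsilon$.*

*Proof.* **Step 1: an approximate plan.** Fix $b>0$ and put $\mathcal E=\{|\delta|\le b\}$. Below, $o(1)$ refers to $\ell\to\infty$ with $b$ fixed. Let $\theta$ be uniform on the ball of radius $\ell$, independently of everything else. Let $[\cdot]$ denote rounding to a lattice of mesh $1/\ell$. Set

$$
\theta'=\theta+\xi_1-\eta_1,\qquad U=([\theta],[\theta+\delta1_{\mathcal E}]),\qquad V=[\theta'],\qquad S_k=\theta'+\eta_k .
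$$

By (2.1), $S_1=\theta+\xi_1$ and $S_2=\theta+\delta+\xi_2$.

Let $\tilde\varphi_k$ be the $N(0,\sigma^2\Sigma_k)$ density, set to zero outside the ball of radius $\ell$. Define the targets

$$
\alpha_k(p,s)=\mathbb P(U=p)\,\tilde\varphi_k(s-p_k),\qquad \beta_k(v,s)=\mathbb P(U_k=v)\,\tilde\varphi_k(s-v).
$$

Let $a_k$ and $b_k$ be the densities of $(U,S_k)$ and $(V,S_k)$ restricted to $\mathcal E$. The positive part of $a_k-\alpha_k$ has mass $o(1)$, because $\xi_k$ is independent of $(\theta,\delta)$. The same holds for $b_k-\beta_k$. Indeed, $(\theta',\eta_k)$ is within $o(1)$ of $(\theta,\eta_k)$ in total variation, and $U_k$ is within $o(1)$ of $[\theta]$. Hence the weight

$$
\omega=1_{\mathcal E}\min_k\min\Big\{1,\ \frac{\alpha_k}{a_k}(U,S_k),\ \frac{\beta_k}{b_k}(V,S_k)\Big\}
$$

satisfies $\mathbb E(1_{\mathcal E}-\omega)=o(1)$.

Under $\omega\,d\mathbb P$, let $m_0$ be the law of $(U,V)$ and let $f_k^0$ be the density of $(U,V,S_k)$. Then $m_0$ has finite support and does not depend on $k$. The residuals

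$$
\alpha_k'=\alpha_k-\sum_vf_k^0,\qquad\beta_k'=\beta_k-\sum_pf_k^0
$$

are nonnegative and have equal totals at each $s$. Each has mass at most $\mathbb P(\mathcal E^c)+o(1)$.

**Step 2: balancing with short arrows.** Let $|u|_k^2=u^\top\Sigma_k^{-1}u$. For a label $u$ and a point $s$, form the path $u=u^0,\dots,u^J=[s]$, where $J=\max(1,\lceil|s-u|_k\rceil)$. For $0<j<J$, the label $u^j$ is the rounding of the point at $|\cdot|_k$-distance $j$ from $u$ toward $s$. For large $\ell$, the steps have bounded length and

$$
|s-u^j|_k\le(|s-u|_k-1)_++\tfrac12\qquad(j\ge1).
$$

Send the density $\alpha_k'(p,s)$ along the path from $p_k$ to $[s]$. Send $\beta_k'(v,s)$ backward along the path from $v$ to $[s]$. Represent the first arrow of a forward path by $(p,u^1)$. Represent every other arrow $u'\to u''$ by $(u',u',u'')$. Only finitely many triples occur.

The net outflow of $f_k^0$ at $u$ is $\beta_k'(u,s)-\sum_{p:p_k=u}\alpha_k'(p,s)$. The paths cancel it, and their ends at $[s]$ cancel one another. So the combined family is balanced.

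Convolve this family in $s$ with the density $\bar\varphi_k$ of $N(0,(1-\sigma^2)\Sigma_k)$. It remains balanced. The contribution of $f_k^0$ and the first forward arrows is covered by the weights $q(p)=\mathbb P(U=p)$. For the other arrows use

$$
\bar\varphi_k(s'-s)\le C\exp\{|s-u^j|_k^2/(2\sigma^2)\}\,\varphi_k(s'-u^j).
$$

These arrows all start at some $u^j$ with $j\ge1$. They are therefore covered by extra weights on diagonal pairs, of total at most

$$
C\sum_p\int\alpha_k'(p,s)H(|s-p_k|_k)\,ds+C\sum_v\int\beta_k'(v,s)H(|s-v|_k)\,ds,
$$

where $H(t)=(t+1)\exp[\{(t-1)_++\frac12\}^2/(2\sigma^2)]$.

The function $H(|\cdot|_k)$ is integrable under $N(0,\sigma^2\Sigma_k)$. Since $\alpha_k'\le\alpha_k$ and $\beta_k'\le\beta_k$, the extra weight tends to zero with the mass of the residuals, uniformly in $\ell$ and $b$.

**Step 3: repair.** Completion gives $k$-admissible plans $m_0+r_k$, where $r_k$ consists of loops and path steps. On pairs with $p_1\ne p_2$, the plan $r_k$ has mass $o(1)$, because $U_1\ne U_2$ implies $\mathcal E$. Its triples there have diameter at most $b+C$. On diagonal pairs it has mass at most $\epsilon_b+o(1)$, where $\epsilon_b\to0$ as $b\to\infty$. Its triples there have diameter at most $C$, independently of $b$.

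Lemma A.3(ii) now gives an admissible $m\ge m_0$ with

$$
\int(1+|p_2-p_1|^2)\,d(m-m_0)\le C\epsilon_b+o(1).
$$

Under $m_0$, the law of $p_2-p_1$ has bounded support and tends to the law of $\delta$ restricted to $\mathcal E$. Take $b$ large and then $\ell$ large. Finally, let $\Lambda$ contain all labels used, add a small multiple of $m^\Lambda$, normalize, and translate. ∎

The next lemma turns exponential accuracy into an exact combinatorial statement.

**Lemma A.5.** *Let $U,V$ take finitely many values, and let $S\in\mathcal T$. Suppose $(U,V,S)$ has a bounded density that is bounded away from zero, for all $(u,v)$, when $s$ lies in some ball. Suppose $a_s=\operatorname{law}(U\mid S=s)$ and $b_s=\operatorname{law}(V\mid S=s)$ are continuous in $s$.*

*Let the empirical law of $s_1,\dots,s_n$ tend to that of $S$. Let $M_n$ be integer matrices with total $n$ and $M_n/n\to\operatorname{law}(U,V)$. Let $\Omega_1,\Omega_2$ be the sets of words whose letter counts are the row and column sums of $M_n$. Put $\mathbf a=\bigotimes_ia_{s_i}$ and $\mathbf b=\bigotimes_ib_{s_i}$.*

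*If $\mathcal A\subset\Omega_1$ and $\mathcal B\subset\Omega_2$ satisfy $\mathbf a(\mathcal A\mid\Omega_1)\ge e^{-o(n)}$ and $\mathbf b(\mathcal B\mid\Omega_2)\ge e^{-o(n)}$, then for large $n$ some pair in $\mathcal A\times\mathcal B$ has pattern $M_n$.*

*Proof.* Let $s_*$ be the center of the ball. Put $I=\{i:|s_i-s_*|\le\varrho\}$ for a small fixed $\varrho$. Then $|I|/n$ has a positive limit. We match the pattern approximately outside $I$ and correct it inside $I$.

First, $\mathbf a(\Omega_1)\ge e^{-o(n)}$. A typical word has letter counts within $o(n)$ of the required ones, and it contains every letter linearly often in $I$. Changing $o(n)$ letters in $I$ maps it into $\Omega_1$. This map is at most $e^{o(n)}$-to-one and changes probabilities by at most a factor $e^{o(n)}$. Thus $\mathbf a(\mathcal A)\ge e^{-o(n)}$, and likewise for $\mathcal B$.

For a word on $I^c$, its *fibre* is the set of words on $I$ that complete it to a member of $\mathcal A$. Let $\mathcal A_0$ be the set of words whose fibre has probability at least $\mathbf a(\mathcal A)/2$. Then $\mathcal A_0$ has probability at least $\mathbf a(\mathcal A)/2$. By the bounded differences inequality, a random word on $I^c$ is at Hamming distance $o_P(n)$ from $\mathcal A_0$. Define $\mathcal B_0$ similarly.

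Couple a uniform index $\iota$ with $S$ so that $s_\iota-S\to0$ in probability, with $(U,V)$ independent of $\iota$ given $S$. Let $m_i=\operatorname{law}(U,V\mid\iota=i)$. On average over $i$, its marginals are within $o(1)$ of $a_{s_i}$ and $b_{s_i}$. So two words drawn from $\bigotimes_{i\notin I}m_i$ lie within $o_P(n)$ of $\mathcal A_0$ and $\mathcal B_0$.

By the law of large numbers, there are therefore words in $\mathcal A_0$ and $\mathcal B_0$ whose pattern $M^0$ satisfies

$$
(M_n-M^0)/|I|\to\operatorname{law}\big(U,V\ \big|\ |S-s_*|\le\varrho\big).
$$

All entries of this limit exceed some $2\gamma>0$ that does not depend on $\varrho$.

The words in the two fibres have exactly the letter counts given by the margins of $M_n-M^0$. For $i\in I$ we have $a_{s_i}\le e^\lambda a_{s_*}$ and $b_{s_i}\le e^\lambda b_{s_*}$, where $\lambda\to0$ with $\varrho$. An i.i.d. law is constant on words with given counts. So each fibre contains a fraction at least $e^{-\lambda|I|-o(n)}$ of such words. Choose $\varrho$ so that $\lambda<\lambda_0(\gamma)$, and apply (E2) on $I$. ∎

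Lemma A.5 extends to a fixed number of blocks of linear size, each with its own data and its own pattern. Apply it in the first block to the words whose fibres over the other blocks have at least half the average measure. Then repeat inside the two selected fibres.

Our last lemma is the likelihood expansion. Let $\bar F=\sum_a\pi_a\,\mathrm{Dirac}(\bar x_a)$ be interior with finitely many atoms. Divide the vertices into blocks with proportions tending to $\pi_a>0$. Write $g_a,L_a,\Sigma_a$ for the matrices of Section 2.2 at $(\bar F,\bar x_a)$, and put $J_a=g_a^{-1}L_a\Sigma_a^+$, where $+$ denotes the pseudoinverse. Then $L_aJ_au=u$ on the range of $\Sigma_a$.

**Lemma A.6.** *Give each vertex $i$ of block $a$ a label $u_i$ from a fixed finite subset of the range of $\Sigma_a$. Give it the position $\bar x_a+h_{a,n}(u_i)/\sqrt\Delta$, where $h_{a,n}(u)\to J_au$. Consider the labellings with prescribed counts in each block, whose frequencies tend to laws $\lambda_a$ of mean zero.*

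*There are statistics $s_i=s_i(A)$ with the following properties under any such labelling. Their empirical law in block $a$ tends in probability to $\lambda_a*N(0,\Sigma_a)$. Uniformly over all such labellings $\mathbf u$,*

$$
\log\mathbb P_{\mathbf u}(A)=c(A)-\tfrac12\sum_i(s_i-u_i)^\top\Sigma_{a(i)}^+(s_i-u_i)+o_P(n). \tag{A.2}
$$

*Proof.* Let $x_i^0=\bar x_{a(i)}$, with edge probabilities $P_{ij}^0$ and weights $w_{ij}=w(x_i^0,x_j^0)$. Write $h_i=h_{a(i),n}(u_i)$, and define

$$
t_i=\Delta^{-1/2}\sum_{j\ne i}(A_{ij}-P_{ij}^0)\,w_{ij}x_j^0,\qquad s_i=L_{a(i)}g_{a(i)}^{-1}t_i .
$$

The block averages of the $h_j$ tend to zero. Hence, in block $a$, $\mathbb Et_i=g_aJ_au_i+o(1)$ and $\operatorname{Cov}t_i\to g_a$. Lemma A.1 gives the first claim, and also $\sum_i|t_i|=O_P(n)$.

For a labelling $\mathbf u$, Taylor's theorem gives

$$
\operatorname{logit}P_{ij}-\operatorname{logit}P_{ij}^0=\Delta^{-1/2}w_{ij}(h_i^\top x_j^0+h_j^\top x_i^0)+r_{ij}(\mathbf u),\qquad|r_{ij}|\le C/\Delta .
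$$

Terms depending only on the label counts are constant. So, up to a function of $A$, the log-likelihood is

$$
\sum_ih_i^\top t_i+\sum_{i<j}(A_{ij}-P_{ij}^0)\,r_{ij}(\mathbf u).
$$

Under the true labelling, the second sum has mean $O(n/\sqrt\Delta)$, variance $O(n/\Delta)$, and summands $O(1/\Delta)$. By Bernstein's inequality, it exceeds $n\Delta^{-1/4}$ in absolute value with probability at most $2e^{-cn\sqrt\Delta}$. There are only $e^{O(n)}$ labellings, so it is uniformly $o_P(n)$. The first sum is $\sum_iu_i^\top\Sigma_{a(i)}^+s_i+o_P(n)$, uniformly. Completing the square gives (A.2). ∎

### Proofs of main results

**Proof of Proposition 2.1.** Let $E'=A'-P$, where $P=XX^\top$. By (E1), $\|E'\|=O_P(\sqrt\Delta)$. By Chernoff's bound, a given vertex loses an edge in the trimming with probability at most $C\Delta e^{-c\Delta}$. By Cauchy–Schwarz, the fourth moment of the number of edges it loses tends to zero. So, for bounded $b_{ij}$, replacing $E$ by $E'$ in Lemma A.1 changes each $t_i$ by $O(\Delta^{-1/2})$ in $L^4$.

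Write $P=U_0S_0U_0^\top$, with eigenvalues in $[\kappa\Delta,\Delta]$. By the Davis–Kahan theorem, there is an orthogonal $O_1$ for which $\tilde U=UO_1$ satisfies

$$
\tilde U-U_0=O_P(\Delta^{-1/2}),\qquad U_0^\top\tilde U=I+O_P(\Delta^{-1}).
$$

The entries of $U_0$ are $O(n^{-1/2})$, so $U_0^\top E'U_0=O_P(1)$. Hence $\tilde S=\tilde U^\top A'\tilde U=S_0+O_P(1)$, and

$$
\tilde XO_1=A'\tilde U\tilde S^{-1/2}=U_0S_0^{1/2}+E'U_0S_0^{-1/2}+O_P(\Delta^{-1/2}).
$$

The construction is rotation equivariant, so we may absorb all rotations. With $\tilde e_i=\sqrt\Delta(\tilde x_i-x_i)$, we obtain

$$
\|\tilde e-\zeta^0\|_2=o_P(1),\qquad \zeta_i^0=\Big(\frac1n\sum_jx_jx_j^\top\Big)^{-1}\Delta^{-1/2}\sum_jE_{ij}x_j .
$$

The projection onto the unit ball does not affect this conclusion. It moves only a fraction $O_P(1/\Delta)$ of the rows, each by at most its error, and $\|\zeta^0\|_4=O_P(1)$.

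Put $h(x,x')=w(x,x')x'$. By definition,

$$
\sqrt\Delta\,\hat g_i(\hat x_i-x_i)=\Delta^{-1/2}\sum_jE'_{ij}h(\tilde x_i,\tilde x_j)-\frac1n\sum_jh(\tilde x_i,\tilde x_j)\,\tilde e_j^\top x_i .
$$

In the last term, replace $\tilde x$ by $x$ and $\tilde e$ by $\zeta^0$. This costs $o_P(1)$ in $\|\cdot\|_2$, since $h$ is bounded and Lipschitz on the unit balls. What remains is $o_P(1)$ by Lemma A.1(i).

For the first term, multiply $h$ by a smooth cutoff equal to one on the unit balls. Its Fourier transform satisfies $\int(1+|a|+|b|)|\hat h(a,b)|\,da\,db\le C$, uniformly in $\rho$. Replacing $\tilde x$ by $x$ therefore costs, in $\|\cdot\|_2$, at most

$$
\int|\hat h(a,b)|\left\{|b|\frac{\|E'\|}{\sqrt\Delta}\|\tilde x-x\|_2+|a|\,\|\tilde x-x\|_4\Big\|\Delta^{-1/2}\sum_jE'_{\cdot j}e^{\mathrm ib^\top x_j}\Big\|_4\right\}da\,db .
$$

This is $o_P(1)$, because $\|\tilde x-x\|_4=o_P(1)$ and the last norm has bounded expectation, uniformly in $b$.

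Finally, with probability tending to one, $\hat g_i\succeq\kappa I/2$ for all $i$. It follows that $\|\hat g^{-1}-g^{-1}\|_4=o_P(1)$. Hölder's inequality gives the expansion. The remaining claims follow from Lemma A.1(ii) and $\operatorname{Cov}\zeta_i=g_i^{-1}+O(1/n)$. ∎

**Proof of Theorem 3.1(i).** Take any sequence of pairs and couplings, realized on one probability space. It suffices to argue along a further subsequence of any subsequence. We may thus assume that the convergences in probability below hold almost surely, and that $\operatorname{dist}(X,Y)$ has a limit in $[0,\infty]$. Since $\mathcal K$ is rotation invariant, we may absorb the rotations of Proposition 2.1.

Put $\xi_{1,i}=L_F(x_i)\zeta_i$, and define $\xi_{2,i}$ from $B$ in the same way. By Proposition 2.1 and Lemmas A.1 and A.2(i), these are the errors of the normalized embeddings, multiplied by $\sqrt\Delta$, up to $o(1)$ in $\|\cdot\|_2$. Their squares are uniformly integrable. If $\operatorname{dist}(X,Y)\to\infty$, the triangle inequality gives $T_n\to\infty$.

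Otherwise, we may assume that $\nu(X,Y)$ converges weakly to some $\nu$, whose $z$-marginal is then a base. Since $Y$ is aligned, the matrix $n^{-1}\sum_i\psi_G(y_i)\psi_F(x_i)^\top$ is symmetric. By Lemma A.1(i), estimation changes it by $o(\Delta^{-1/2})$. Lemma A.2(ii) shows that the estimated profile consists of points $(\hat z_i,\hat\delta_i)$ with

$$
\|\hat z-z\|_2\to0,\qquad\|\hat\delta-(\delta+\xi_2-\xi_1)\|_2\to0. \tag{A.3}
$$

The empirical laws of $(z_i,\delta_i,\xi_{1,i},\xi_{2,i})$ are tight. By Lemma A.1(ii), applied to each graph separately, every limit point satisfies $\xi_k\mid(z,\delta)\sim N(0,\Sigma_k(z))$.

Under the null, $\delta=0$, so $T_n\to0$. The sequence was arbitrary, so this convergence in probability is uniform. Any $\tau_n$ tending to zero slowly enough therefore gives $\alpha_n(\phi_n^*)\to0$.

Now suppose that $\liminf T_n=0$ for an outcome at which the above convergences hold. Along a subsequence, the estimated profiles converge in $W_2$ to a member of $\mathcal K$. By (A.3), the $|\delta_i|^2$ are uniformly integrable there, so $\nu(X,Y)\to\nu$ in $W_2$. Also, at a limit point, $(z,\delta+\xi_2-\xi_1)$ has the law of some $(z,\eta_2-\eta_1)$. Gluing along this common law gives $\nu\in\mathcal M$.

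Thus, if the true profiles stay at distance at least $\varepsilon$ from $\mathcal M$, then $\liminf T_n>0$ almost surely, and the power tends to one. ∎

**Proof of Theorem 3.1(ii).** By a diagonal argument, it suffices to obtain profiles converging to some $\bar\nu$ arbitrarily close to $\nu$.

**Step 1: a finite base.** Fix $\sigma<1$ close to one. Partition the support of the base into finitely many small cells, and discard those of mass zero. Move the mass $\pi_a$ of cell $a$ to one of its points $\bar z_a=(\bar x_a,\bar y_a)$. For a fine partition, this gives an interior base. Let $\Sigma_{k,a}$ be its covariances, and let $\Pi_a$ be the projection onto their common range. By continuity, we may assume $\sigma^2\Pi_a\Sigma_k(z)\Pi_a\preceq\Sigma_{k,a}$ throughout cell $a$.

On this cell, apply $\sigma^2\Pi_a$ to all five vectors in (2.1). For each $k$, add the same Gaussian vector to $\xi_k$ and $\eta_k$, conditionally independent of everything else given $z$, so that both have covariance $\sigma^2\Sigma_{k,a}$. Equation (2.1) is preserved.

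Lemma A.4 now gives a plan $m_a$ on some $\Lambda_a^3$. Let $\bar\nu$ be the law of $(\bar z_a,p_2-p_1)$ when $a\sim\pi$ and $p\sim m_a$. It can be made as close to $\nu$ as we wish.

**Step 2: latent positions.** Divide the vertices into blocks of sizes $n_a\sim\pi_an$. Choose nonnegative integer arrays $M_a$ on $\Lambda_a^3$, with total $n_a$ and three equal marginals, such that $M_a/n_a\to m_a$. To do so, approximate the strictly positive $m_a$ by rational arrays with equal marginals, take integer multiples, and put the remainder on a triple $(u,u,u)$.

For a labelling $\mathbf u$, define $X(\mathbf u)$ as follows, with $J_a$ as in Lemma A.6. In cases (a) and (b), the label $u$ in block $a$ has position $\bar x_a+J_au/\sqrt\Delta$. Here $J_a$ is $I$ or $r_{\bar F}I$, respectively. In case (c), the identity $L_aJ_au=u$ gives $J_au=|\bar x_a|u+l_a(u)\bar x_a$ for a linear form $l_a$. We then use the position

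$$
\big(1+l_a(u)/\sqrt\Delta\big)\big(\bar x_a+|\bar x_a|u/\sqrt\Delta\big).
$$

Define $Y(\mathbf u)$ from the $\bar y_a$ in the same way. For large $n$ these matrices lie in $\mathcal X_n$. In all three cases, $(X(\mathbf v),Y(\mathbf v))$ satisfies the null exactly.

Let $\Omega_1$ be the set of labellings $\mathbf p=(\mathbf p_1,\mathbf p_2)$ with the counts prescribed by the $p$-marginals of the $M_a$. Let $\Omega_2$ be the corresponding set of labellings $\mathbf v$. Call $(\mathbf p,\mathbf v)$ *compatible* if it has pattern $M_a$ in every block. Set

$$
\mathcal H_n=\{(X(\mathbf p_1),Y(\mathbf p_2)):\mathbf p\in\Omega_1\}.
$$

Its members differ by vertex permutations. The block means of the labels tend to zero, so Lemma A.2 shows that their common profile tends to $\bar\nu$.

**Step 3: two explanations of one graph.** Consider two ways to generate $A$. In the first, $\mathbf p$ is uniform on $\Omega_1$ and $A\sim\mathrm{RDPG}(X(\mathbf p_1))$. In the second, $\mathbf v$ is uniform on $\Omega_2$ and $A\sim\mathrm{RDPG}(X(\mathbf v))$. They give the same law of $A$, because $\mathbf p_1$ is uniform on $\Omega_2$.

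In block $a$, let $(U,V,S)$ have the density $f_1$ of the plan $m_a$. By (A.1),

$$
a_s(p)\propto m_a(p,\cdot)\,\varphi_1(s-p_1),\qquad b_s(v)\propto m_a(\cdot,v)\,\varphi_1(s-v).
$$

Products of the prior weights are constant on $\Omega_1$ and on $\Omega_2$. By Lemma A.6, there is therefore a set of graphs, of probability tending to one, on which two statements hold uniformly. First, the empirical law of the $s_i$ in each block tends to that of $S$. Second, the posterior laws of $\mathbf p$ and $\mathbf v$ are within a factor $e^{o(n)}$ of $\mathbf a(\cdot\mid\Omega_1)$ and $\mathbf b(\cdot\mid\Omega_2)$.

By the block version of Lemma A.5, for each $\varepsilon>0$ and all large $n$, any two sets of posterior probability at least $\varepsilon$ contain a compatible pair. This holds uniformly over these graphs, since a sequence of failures would contradict the lemma. By (E3), the posteriors can be coupled to be compatible with probability $1-o(1)$. On the remaining graphs, couple them arbitrarily.

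We have built a law of $(A,\mathbf p,\mathbf v)$ under which both explanations of $A$ are exact. Apply a uniformly random block-preserving permutation to this triple. Both explanations remain exact. These permutations act transitively on compatible pairs. So, conditionally on compatibility, $(\mathbf p,\mathbf v)$ is uniform on such pairs.

**Step 4: gluing.** Repeat Step 3 for $B$, using $\mathbf p_2$, $Y$ and $f_2$. Condition both constructions on compatibility. They now have exactly the same law of $(\mathbf p,\mathbf v)$. Draw this pair, and then draw $A$ and $B$ independently from their conditional laws. Call the resulting law of $(A,B)$ $Q$.

The conditioning changed each construction by $o(1)$ in total variation, and it left $\mathbf p$ uniform. Given $\mathbf p$, we can therefore alter $A$ and $B$, with overall probability $o(1)$, so that their marginals are exactly $\mathrm{RDPG}(X(\mathbf p_1))$ and $\mathrm{RDPG}(Y(\mathbf p_2))$. Thus $Q$ is within $o(1)$ of a mixture of members of $\mathcal C(X,Y)$ over $(X,Y)\in\mathcal H_n$.

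The same argument given $\mathbf v$ shows that $Q$ is within $o(1)$ of a mixture of null laws. The two mixtures are therefore at total variation distance $\varepsilon_n\to0$, which proves the claim. ∎

**Proof of Corollary 3.2.** Take second moments in (2.1), conditionally on $z$. Since $\delta$ is uncorrelated with each $\xi_k$,

$$
\mathbb E(\delta\delta^\top\mid z)=2(K+K^\top),\qquad K=\tfrac12\mathbb E(\xi_1\xi_2^\top-\eta_1\eta_2^\top\mid z).
$$

The possible cross-covariances form a convex symmetric set, so $K$ is feasible in the definition of $r$. Thus every masked law with base $\mu$ has $\mathbb E|\delta|^2\le R(\mu)^2$. Compactness of $\mathcal M$ and Theorem 3.1(i) give (i).

For (ii), let $K(z)$ be $t^2/R(\mu)^2$ times a measurable choice of maximizer. Given $z$, take $\delta\sim N(0,2(K+K^\top))$ and an independent Gaussian pair $(\xi_1,\xi_2)$ with cross-covariance $K$. Then $\delta+\xi_2-\xi_1$ has the law of $\eta_2-\eta_1$ for a Gaussian pair with cross-covariance $-K$. This profile is masked and has $\mathbb E|\delta|^2=t^2$. Apply Theorem 3.1(ii). ∎

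**Proof of Theorem 3.3.** If $\nu$ is masked, then $\delta=\mathbb E(\eta_2-\eta_1\mid z,\delta)$. For convex $f$, Jensen's inequality gives

$$
\mathbb E\{f(\delta)\mid z\}\le\tfrac12\mathbb E\{f(2\eta_2)+f(-2\eta_1)\mid z\},
$$

which is the stated domination.

For the converse, express $\delta$ in measurably chosen coordinates on the range of $\Sigma(z)$ in which $\Sigma(z)$ is the identity. Average its conditional law over the cells of a finite partition of the $z$-space. This preserves domination and approximates $\nu$. Since $\mathcal M$ is closed, it suffices to treat one law with $\delta/2\le_{\rm cx}Z\sim N(0,I)$. We follow Hua, Song and Tudose (2026).

Again by closedness, we may replace $\delta$ by $1-\varepsilon$ times its conditional expectation on a finite partition. Say that $\delta=2m_j$ with probability $q_j>0$. Mix a martingale coupling from (E3) with an independent coupling. This gives an index $J$ with law $q$ such that $\mathbb E(Z\mid J=j)=m_j$ and $\mathbb P(J=j\mid Z)\ge\varepsilon q_j$.

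For affine functions $l_j$, consider

$$
\Psi(l)=\mathbb E\Big\{\log\sum_je^{l_j(Z)}-l_J(Z)\Big\}.
$$

It is unchanged by adding a common affine function. On the subspace $\sum_jq_jl_j=0$ it is at least $\varepsilon\,\mathbb E\max_jl_j(Z)$, which is homogeneous and positive away from zero. So $\Psi$ has a minimizer.

Redefine $J$ by $\mathbb P(J=j\mid Z)\propto e^{l_j(Z)}$ at this minimizer. The first-order conditions say that the $q_j$ and $m_j$ are unchanged. The law of $Z$ given $J=j$ now has a log-concave density relative to $N(0,I)$. By (E4), it is the image of $N(0,I)$ under a 1-Lipschitz map $\Phi_j$.

Let $\mathsf W,\mathsf W'$ be independent Brownian motions, independent of $J$. Itô's formula for the heat extension of $\Phi_J$ gives $\Phi_J(\mathsf W_1)-m_J=\int_0^1H_t\,d\mathsf W_t$, with $\|H_t\|\le1$. Put

$$
\xi_k=(-1)^k\int_0^1H_t\,d\mathsf W_t+\int_0^1(I-H_tH_t^\top)^{1/2}\,d\mathsf W'_t .
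$$

By Lévy's characterization, each $\xi_k$ is standard Gaussian given $J$. With $\delta=2m_J$, we have $\delta+\xi_2-\xi_1=2\Phi_J(\mathsf W_1)$, and $\Phi_J(\mathsf W_1)$ is standard Gaussian. Taking $\eta_2=-\eta_1=\Phi_J(\mathsf W_1)$ gives (2.1). The value of $R$ follows from (3.1). ∎

**Proof of Corollaries 3.4 and 5.1.** In case (b) with $\rho_\infty=0$, we have $g_G(cx)=g_F(x)$. So $\Sigma_1=g_F^{-1}/r_F^2$ and $\Sigma_2=\Sigma_1/c^2$. By (3.1), $R=2C_*(F)/(r_F\sqrt c)$. The distance in Corollary 3.4 equals $r_{F_n}\operatorname{dist}(X_n,Y_n)$, which gives the claim.

In case (c) with $d=2$, we have $L_F(x)=ee^\top/|x|$. Both covariances are multiples of $ee^\top$, and (3.1) applies again. ∎
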